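# What the Restart Rule Proves: Labelled Proof Search and a Hierarchy of Implicational Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santos, Vieira and Haeusler proposed the calculus $\mathbf{LMT}^\to$ for deciding Minimal Implicational Logic ($\mathbf M^\to$) without backtracking. It stores the hypotheses of a suspended goal under the atom of that goal, and resumes the goal by a restart rule. We determine which logic this mechanism proves, and it is not $\mathbf M^\to$. With unrestricted restarts it is classical implicational logic. With restarts at the leftmost stored atom it is exactly Bull's order implicational calculus $\mathbf{OIC}$.

We then allow $k$ labels per atom and require success under every allocation of labels. With leftmost restarts this gives a strictly decreasing chain of coNP-complete logics with intersection $\mathbf M^\to$, each obtained from $\mathbf M^\to$ by one axiom. We compute how many labels per atom are needed to reject all non-theorems in $n$ atoms. For $n=2,3,4,5$ the numbers are $1$, $3$, $23$ and $623\,662\,965\,552\,391$. For formulas of size $s$, the number is $2^{\Theta(s)}$.

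## 1 Introduction

Provability in $\mathbf M^\to$ is PSPACE-complete (Statman, 1979). In sequent proof search the difficulty lies in the $\to$-left rule. Its left premise forgets the current goal, so a bad choice has to be undone.

The calculus $\mathbf{LMT}^\to$ of Santos et al. (2019) keeps the forgotten goal $q$, along with a copy of its hypotheses labelled by $q$. A restart rule returns to it later. Since labels are atoms, two attempts at the same atom share one bag of hypotheses.

We ask which logic results from this sharing, and how many labels would make it harmless. The calculus was claimed to be sound for $\mathbf M^\to$, and Example 1 below refutes that claim. Its theorems nevertheless form a logic closed under substitution, although the labels treat atoms specially. Our results are as follows.

- With unrestricted restarts, $\mathbf{LMT}^\to$ proves exactly the classical implicational tautologies (Theorem 3).
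- With leftmost restarts, it proves exactly the theorems of $\mathbf{OIC}$ (Bull, 1964). This is the case $k=1$ of a theorem identifying the logic $\mathbf{OIC}_k$ of a calculus with $k$ labels per atom (Theorems 1 and 2).
- Given one tie-breaking rule, the search decides $\mathbf{OIC}_k$ without backtracking, on branches of length polynomial in $k$ and the formula. A single failed branch yields a counter-model.
- We find the number of labels needed for $\mathbf M^\to$: exactly in terms of the number of atoms, and up to a constant in the exponent in terms of size (Theorems 4 and 5). Deciding whether $k$ labels suffice to reject a formula is NEXP-complete for $k$ in binary (Theorem 6).

Section 2 fixes the semantics and Section 3 reviews earlier work. Section 4 introduces the logics and Section 5 the calculi. Section 6 counts labels, and Section 7 lists some open questions.

## 2 Minimal Implicational Logic

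Formulas are built from atoms by $\to$, which associates to the right. The size $|\varphi|$ counts occurrences of atoms and arrows. Every formula has the form $\varphi=\varphi_1\to\dots\to\varphi_r\to q$ with $q$ an atom. We put $\mathrm{hd}\,\varphi=q$ and $\arg\varphi=\{\varphi_1,\dots,\varphi_r\}$, and also write $\varphi$ as $\{\varphi_1,\dots,\varphi_r\}\to q$.

A *model* is a finite intuitionistic Kripke model. A world *refutes* a formula if it does not force it. The theorems of $\mathbf M^\to$ are the formulas valid in all models. By filtration, a non-theorem $\alpha$ has a counter-model with at most $2^{|\alpha|}$ worlds.

In a given model, $\mathrm{Max}(\varphi)$ denotes the set of maximal worlds among those refuting $\varphi$.

**Lemma 1.**

(a) If $w\in\mathrm{Max}(\gamma)$, then $w$ forces $\varphi\to\gamma$ iff $w$ refutes $\varphi$.

(b) $\mathrm{Max}(\varphi)=\{w\in\mathrm{Max}(\mathrm{hd}\,\varphi): w\text{ forces }\arg\varphi\}$.

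*Proof.* For (a), every world strictly above $w$ forces $\gamma$. For (b), the set on the right is an antichain, and a world refutes $\varphi$ iff it is below or equal to a member of that set. ∎

**Definition 1.** For $k\ge1$, a *$k$-model* is a model with $|\mathrm{Max}(q)|\le k$ for every atom $q$.

A *logic* is a set of formulas that contains $\mathbf M^\to$ and is closed under modus ponens and substitution. By Lemma 1(b), in a $k$-model $|\mathrm{Max}(\varphi)|\le k$ for every formula $\varphi$. Reinterpreting atoms as formulas therefore gives another $k$-model, so the formulas valid in all $k$-models form a logic.

Let $L$ be a logic and $V$ a finite set of atoms. An *$L$-theory over $V$* is a set of formulas over $V$ that contains those in $L$ and is closed under modus ponens. The set of all formulas over $V$ is allowed. There are only finitely many such theories (Diego, 1966).

Ordered by inclusion, these theories form a model. By the deduction theorem, $T$ forces a formula $\varphi$ over $V$ iff $\varphi\in T$. Atoms outside $V$ are taken to be true everywhere. We write $\mathcal M_T$ for the submodel of theories containing $T$. If $L$ is not mentioned, it is $\mathbf M^\to$.

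## 3 Related Work

Restart rules come from Gabbay's goal-directed systems (Gabbay and Olivetti, 2000). There, returning to any earlier goal while keeping all hypotheses gives classical logic. Theorem 3 shows that the labels of $\mathbf{LMT}^\to$ do not prevent this collapse. A different way to avoid backtracking in intuitionistic logic is given by Corsi and Tassi (2007).

A sequent with stored goals resembles a hypersequent, and joining two bags resembles the splitting rule that Avron (1991) uses for Dummett's logic $\mathbf{LC}$. In the present setting the resulting logic is weaker than the implicational part of $\mathbf{LC}$.

Bull (1964) introduced $\mathbf{OIC}$, which extends $\mathbf M^\to$ by

$$\beta_1=((A\to B)\to C)\to(((A\to B)\to B)\to C)\to C.$$

Prior (1964) compares it with $\mathbf{LC}$. Its algebras are generated by posets with a top $1$, where $a\to b$ is $1$ if $a\le b$ and is $b$ otherwise (Berman and Blok, 2006; Castiglioni et al., 2022).

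The closest recent work is Kowalski and Słomczyńska (2026). They treat this variety, observe that it does not come from a variety with conjunction, and also study varieties of bounded width. Thus Section 4 is known for $k=1$, in algebraic form. We know of no earlier treatment of $\mathbf{OIC}_k$ for $k\ge2$, or of a connection between $\mathbf{OIC}$ and restart. Proposition 1 separates these logics from the bounded-width ones.

Theories that are maximal with respect to omitting an atom were studied by Urquhart (1974), de Bruijn (1975) and Köhler (1981). Lemmas 1 and 6, and the separation argument in Lemma 2, belong to that theory. We prove them in the form we need. Forcing a binary tree with a short formula, as in Theorem 5, is a standard device; see Ladner (1977).

## 4 The Logics $\mathbf{OIC}_k$

**Definition 2.** For $k\ge1$ put

$$\delta_i=\{A_j\to B:j<i\}\to A_i\to B\quad(1\le i\le k),\qquad \delta_{k+1}=\{A_j\to B:j\le k\}\to B,$$

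$$\beta_k=\{\delta_i\to C:1\le i\le k+1\}\to C.$$

The logic $\mathbf{OIC}_k$ is the least logic containing $\beta_k$. In particular, $\mathbf{OIC}_1=\mathbf{OIC}$.

**Lemma 2.** Let $w_1,\dots,w_{k+1}$ be distinct $L$-theories over $V$, each maximal among those omitting the atom $q\in V$. There is a substitution of formulas over $V$ whose instances $\delta_i'$ of the $\delta_i$ satisfy $\delta'_i\notin w_i$ for all $i$.

*Proof.* The $w_i$ are pairwise incomparable. For $j\ne i$ choose $\gamma_{ij}\in w_i\setminus w_j$, and put

$$\rho_i=(\{\gamma_{ij}:j\ne i\}\to q)\to q.$$

By Lemma 1, $w_j$ forces $\rho_i$ iff $i=j$. Hence $w_i$ forces $\rho_j\to q$ for all $j\neq i$. Substitute $\rho_i$ for $A_i$ and $q$ for $B$. Then $w_i$ forces $\arg\delta_i'$ and refutes $q$. ∎

**Theorem 1.** $\mathbf{OIC}_k$ is the set of formulas valid in all $k$-models.

*Proof.* By Lemma 1, the sets $\mathrm{Max}(\delta_i)$ are pairwise disjoint subsets of $\mathrm{Max}(B)$. A world that forces all $\delta_i\to C$ and refutes $C$ must refute every $\delta_i$. All $k+1$ of these sets are then nonempty. So $\beta_k$ is valid in $k$-models, and hence so is all of $\mathbf{OIC}_k$.

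Conversely, let $\alpha\notin\mathbf{OIC}_k$. Among the $\mathbf{OIC}_k$-theories over the atoms of $\alpha$, take $T$ maximal omitting $\alpha$. The model $\mathcal M_T$ refutes $\alpha$.

Suppose it is not a $k$-model. Lemma 2 gives instances $\delta_1',\dots,\delta_{k+1}'$, none of which is in $T$. By Lemma 1(a), $T$ contains every $\delta_i'\to\alpha$. It also contains the corresponding instance of $\beta_k$ with $\alpha$ in place of $C$. Hence $\alpha\in T$, a contradiction. ∎

**Proposition 1.** The logics $\mathbf{OIC}_k$ decrease strictly, and their intersection is $\mathbf M^\to$. None of them is the implicational fragment of an intermediate logic.

*Proof.* The inclusions and the intersection follow from Theorem 1. Consider a root, forcing no atom, below incomparable worlds $u_1,\dots,u_{k+1}$. If $u_i$ forces just $A_i$ and $C$, then it refutes $\delta_i$. This gives a $(k+1)$-model refuting $\beta_k$.

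For the last claim, let $i,j$ range over $1,\dots,k+1$, and put

$$\eta_i=\{A_j:j\ne i\}\to A_i,\qquad \omega=\{\eta_i\to C: i\le k+1\}\to C.$$

This is the implicational form of the axiom for width at most $k$. In $\beta_k$, substitute $\hat B=\bigwedge_jA_j$ for $B$ and $\hat A_i=\bigwedge_{j\ne i}A_j$ for $A_i$. Intuitionistically, $\hat A_i$ implies $\hat A_j\to\hat B$ for $j\neq i$, so the instance of $\delta_i$ implies $\eta_i$. Every intermediate logic containing $\beta_k$ therefore contains $\omega$.

Now let $u_i$ force every atom except $A_i$. This is a $1$-model refuting $\omega$, so $\omega\notin\mathbf{OIC}_k$. ∎

## 5 The Sequent Calculi $\mathbf{LMT}^\to_k$

A *label* is a pair $(q,j)$ with $q$ an atom and $1\le j\le k$. A *store* $\sigma$ is a list of entries $\ell{:}\Upsilon$ with distinct labels, where the *bag* $\Upsilon$ is a finite set of formulas. The store $\sigma\oplus\ell{:}\Delta$ adds $\Delta$ to the bag of $\ell$ if $\ell$ occurs in $\sigma$. Otherwise it appends $\ell{:}\Delta$ at the right end.

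A sequent has the form $\sigma\mid\Delta\Rightarrow_j\varphi$. Its *goal* is $\varphi$ and its *current label* is $(\mathrm{hd}\,\varphi,j)$. The axioms are the sequents $\sigma\mid\Delta\Rightarrow_jq$ with $q$ an atom in $\Delta$. The rules follow, with $p,q$ atoms.

$$\frac{\sigma\mid\Delta,\varphi\Rightarrow_j\psi}{\sigma\mid\Delta\Rightarrow_j\varphi\to\psi}\ (\to\text{-right})\qquad\qquad\frac{\sigma\oplus(q,j){:}\Delta\mid\Upsilon\Rightarrow_ip}{(p,i){:}\Upsilon,\ \sigma\mid\Delta\Rightarrow_jq}\ (\text{restart})$$

$$\frac{\big(\ \sigma\oplus(q,j){:}\Delta\mid\Delta\Rightarrow_i\varphi\ \big)_{i=1,\dots,k}\qquad\sigma\mid\Delta,\psi\Rightarrow_jq}{\sigma\mid\Delta\Rightarrow_jq}\ (\to\text{-left},\ \varphi\to\psi\in\Delta)$$

The last rule *expands* $\varphi\to\psi$. It has one left premise for each label that the new goal could receive. A proof of $\alpha$ is a proof of $\emptyset\mid\emptyset\Rightarrow_1\alpha$.

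For $k=1$ we drop the indices. The store is then the [ ]-area of Santos et al. together with their labelled bags. That area admits no repetitions, and formulas with the same label form one bag. The operation $\oplus$ expresses this, leaving a repeated atom in place as their examples do.

We omit multiplicities and the focus area. Neither affects provability, since any member of $\Delta$ can be focused at any time. Thus $\mathbf{LMT}_1^\to$ is $\mathbf{LMT}^\to$ with restart confined to the leftmost atom.

### 5.1 A Proof Search Strategy

Fix an input $\alpha$ with $n$ atoms, and put $N=kn$. In a sequent, a label $\ell$ is *active* if it is stored or current. Let $H_\ell$ consist of its bag, if it is stored, together with $\Delta$, if it is current.

**Definition 3.** An implication $\varphi\to\psi\in H_\ell$ is *fulfilled at $\ell$* if either

- $\psi\in H_\ell$, or
- some active label $\ell'=(\mathrm{hd}\,\varphi,i)$ satisfies $H_\ell\cup\arg\varphi\subseteq H_{\ell'}$.

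A sequent with atomic goal is *saturated* if, for every active $\ell=(q,j)$, we have $q\notin H_\ell$ and all implications in $H_\ell$ are fulfilled at $\ell$.

At a sequent that is not an axiom, the strategy $\mathcal S_k$ takes the first possible step.

1. Apply $\to$-right.
2. Expand an implication of $\Delta$ that has not been expanded with the present goal atom since the last restart. Immediately after a restart, choose one that is unfulfilled at the current label, if $\Delta$ contains one.
3. If the store is empty, or the branch already has $2N^2|\alpha|$ restarts, declare the branch *failed*. Otherwise restart.

For $k=1$ this differs from the strategy of Santos et al. in three ways. The cutoff is polynomial rather than exponential. Step 2 settles a choice that they leave open, and Example 2 shows that this choice matters. Finally, an atom may be restarted repeatedly. Their description of the strategy excludes repeated restarts, while their termination argument continues restarting up to a height bound. Example 1 applies under either reading.

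**Observation 1.** The following hold along a branch, read upwards.

(i) Each $H_\ell$ consists of proper subformulas of $\alpha$.

(ii) Active labels stay active, and no $H_\ell$ shrinks.

(iii) On a failed branch, $q\notin H_{(q,j)}$ in every sequent with atomic goal.

The first two are seen by inspecting the rules. For (iii), each member of $H_{(q,j)}$ belongs to the set $\Delta$ of some sequent on the branch with goal $q$, and none of these sequents is an axiom.

### 5.2 Termination

**Lemma 3.** Every branch generated by $\mathcal S_k$ has length $O(k^2n^3|\alpha|^3)$. Every failed branch contains a saturated sequent.

*Proof.* Between restarts there are at most $n|\alpha|$ expansions, each followed by at most $|\alpha|$ applications of $\to$-right. This gives the length bound.

Take a failed branch, and let $S_1,S_2,\dots$ be the sequents at which step 3 is reached.

Suppose first that $S_1$ has only one active label $\ell$. All earlier sequents then have current label $\ell$. No restart has occurred, so $H_\ell=\Delta$ at $S_1$. Every $\varphi\to\psi\in\Delta$ has been expanded. If the branch took the right premise, then $\psi\in\Delta$. Otherwise $\mathrm{hd}\,\varphi$ is the atom of $\ell$, and $\arg\varphi\subseteq\Delta$. So $S_1$ is saturated.

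Now suppose that $S_1$ has at least two active labels. The store is never empty afterwards, so the branch has $2N^2|\alpha|$ restarts. Give a sequent the weight

$$\sum_{\ell\text{ active}}(1+|H_\ell|).$$

The weight never decreases, and it lies between $1$ and $N|\alpha|$. It therefore suffices to show that if $S_t$ is not saturated, then $S_{t+2N}$, when it exists, has greater weight.

Assume that the two weights are equal. The active labels and the sets $H_\ell$ are then constant between these sequents. By Observation 1(iii), some label $\ell$ has an unfulfilled implication.

The store is a queue. From any $S_a$ onwards, the stored labels are restarted in order, followed by the current label if it was not stored. Hence $\ell$ is restarted at some $S_a$ with $t\le a<t+N$, and next at some $S_b$ with $b\le a+N$.

After the restart at $S_a$, the store contains all the other active labels, while $\ell$ is absent or last. The restart at $S_{a+1}$ therefore makes another label current. From then until $S_b$, the bag of $\ell$ is all of $H_\ell$.

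Consequently the restart at $S_b$ produces $\Delta=H_\ell$, and step 2 expands an unfulfilled $\varphi\to\psi$. The right premise adds $\psi$ to $H_\ell$. A left premise, followed by $\to$-right steps, gives an active $\ell'=(\mathrm{hd}\,\varphi,i)$ with $H_\ell\cup\arg\varphi\subseteq H_{\ell'}$. In either case the implication becomes fulfilled by $S_{b+1}$. Since $b+1\le t+2N$, this contradicts constancy. ∎

### 5.3 Soundness

**Lemma 4.** A formula provable in $\mathbf{LMT}^\to_k$ is valid in all $k$-models.

*Proof.* Let a $k$-model refute $\alpha$. List each nonempty $\mathrm{Max}(q)$ as $w_{(q,1)},\dots,w_{(q,k)}$, allowing repetitions. By Lemma 1(b), we may arrange that $w_{(\mathrm{hd}\,\alpha,1)}$ forces $\arg\alpha$.

Call a sequent *refuted* if

- for every active $\ell$, the world $w_\ell$ is defined and forces $H_\ell$, and
- the world of the current label also forces the arguments of the goal.

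The initial sequent is refuted, and no axiom is. It remains to show that every refuted conclusion has a refuted premise. For $\to$-right this is immediate. Restart changes neither the active labels nor the sets $H_\ell$, and its premise has an atomic goal.

Consider an expansion of $\varphi\to\psi$ with current label $\ell$. If $w_\ell$ forces $\psi$, the right premise is refuted. Otherwise $w_\ell$ refutes $\varphi$. By Lemma 1(b), some $w_{(\mathrm{hd}\,\varphi,i)}\succeq w_\ell$ forces $\arg\varphi$. It also forces $\Delta$ by persistence, so the $i$-th left premise is refuted. ∎

### 5.4 Completeness

**Lemma 5.** A saturated sequent on a branch for $\alpha$ yields a $k$-model with at most $kn$ worlds that refutes $\alpha$.

*Proof.* The worlds are the sets $H_\ell$ for active $\ell$, ordered by inclusion. Let a world $w$ refute the atom $q$ iff $w\subseteq H_{(q,j)}$ for some active $(q,j)$. This is a $k$-model.

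We show by induction on size that every formula in $w$ is forced at $w$. For an atom $q$ this follows from $q\notin H_{(q,j)}$.

Let $\varphi\to\psi\in w$, and let $H_\ell\supseteq w$. The implication is fulfilled at $\ell$. If $\psi\in H_\ell$, then $H_\ell$ forces $\psi$. Otherwise some world containing $H_\ell$ forces $\arg\varphi$ and refutes $\mathrm{hd}\,\varphi$, so $H_\ell$ refutes $\varphi$. Hence $w$ forces $\varphi\to\psi$.

Finally, $H_{(\mathrm{hd}\,\alpha,1)}$ contains $\arg\alpha$ by Observation 1(ii), and it refutes $\mathrm{hd}\,\alpha$. ∎

**Theorem 2.** For a formula $\alpha$ with $n$ atoms, the following are equivalent.

1. $\alpha\in\mathbf{OIC}_k$.
2. $\alpha$ is valid in all $k$-models with at most $kn$ worlds.
3. Every run of $\mathcal S_k$ on $\alpha$ produces a proof.
4. $\alpha$ is provable in $\mathbf{LMT}_k^\to$.

In particular, $\mathbf{LMT}^\to$ with leftmost restarts proves exactly Bull's $\mathbf{OIC}$.

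*Proof.* Theorem 1 gives 1 ⇒ 2, and Lemmas 3 and 5 give 2 ⇒ 3. The step 3 ⇒ 4 is immediate. Lemma 4 and Theorem 1 give 4 ⇒ 1. ∎

A prover aiming at $\mathbf M^\to$ would choose one label for each new goal. An *allocation policy* is any way, possibly depending on the input and the whole search, of retaining just one left premise at each expansion.

**Corollary 1.** If $\alpha\in\mathbf{OIC}_k$, then $\mathcal S_k$ closes all branches under every allocation policy. If $\alpha\notin\mathbf{OIC}_k$, then some policy leads to a failed branch and a counter-model.

*Proof.* Lemmas 3 and 5 concern single branches, which gives the first statement. For the second, retain a refuted left premise, in the sense of Lemma 4, whenever there is one. ∎

### 5.5 Unrestricted Restarts

The full rule of Santos et al. may restart any $p_i$ in the store $p_1{:}\Upsilon_1,\dots,p_r{:}\Upsilon_r$. The new goal is $p_i$, with hypotheses $\Upsilon_1\cup\dots\cup\Upsilon_i$. The entry of $p_i$ is removed, the earlier bags are emptied, and the old goal and hypotheses are stored by $\oplus$. The next proof works whether the emptied entries are kept or deleted.

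**Theorem 3.** With this rule, $\mathbf{LMT}^\to$ proves exactly the classical implicational tautologies.

*Proof.* Suppose a Boolean valuation makes $\Delta$ and all bags true, and makes the goal and all stored atoms false. If this holds in the conclusion of a rule, it holds in some premise. It holds in no axiom. This gives classical soundness.

For completeness, work with subformulas of a tautology $\alpha$. We show that if $\Delta$ classically entails the atom $p$, then $\sigma\mid\Delta\Rightarrow p$ is provable for every $\sigma$. The case $\Delta=\arg\alpha$ and $p=\mathrm{hd}\,\alpha$ gives the theorem. By induction on the number of subformulas missing from $\Delta$, we may assume the claim for all proper supersets of $\Delta$. We may also assume $p\notin\Delta$.

Make exactly the atoms in $\Delta$ true. Since $p$ is false, some member of $\Delta$ is false. A shortest one is an implication $\varphi\to\psi$, with $\varphi$ true and $\psi\notin\Delta$. Expand it. The right premise is provable by induction. The left premise reduces to

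$$\sigma\oplus p{:}\Delta\mid\Delta^+\Rightarrow q,\qquad\text{where }\Delta^+=\Delta\cup\arg\varphi\text{ and } q=\mathrm{hd}\,\varphi.$$

If $\Delta^+=\Delta$, the arguments of $\varphi$ are true by minimality. Then $q$ is true, so this sequent is an axiom. If $\Delta^+\ne\Delta$ and $q=p$, induction applies.

In the remaining case, restart $p$. The hypotheses now include $\Delta$, and by induction we may assume that they equal $\Delta$. The store has no entry for $p$, and the bag of $q$ includes $\Delta^+$.

Expand $\varphi\to\psi$ again. The right premise is provable as before. In the left premise, $p$ is the last entry of the store. After the $\to$-right steps, restarting $p$ collects all the bags, including $\Delta^+$. Induction applies. ∎

### 5.6 Examples

**Example 1.** By Proposition 1, $\beta_1\notin\mathbf M^\to$. Put

$$\chi=A\to B,\qquad\varphi=\chi\to C,\qquad\psi=(\chi\to B)\to C,\qquad\Gamma=\{\varphi,\psi\}.$$

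Here is a proof of $\beta_1$ in $\mathbf{LMT}_1^\to$, read from the root. We omit $\to$-right steps. All right premises are axioms.

| | Store | Hypotheses and goal | Next step |
|---|---|---|---|
| 1 | empty | $\Gamma\Rightarrow C$ | expand $\varphi$ |
| 2 | $C{:}\Gamma$ | $\Gamma,A\Rightarrow B$ | restart $C$ |
| 3 | $B{:}(\Gamma,A)$ | $\Gamma\Rightarrow C$ | expand $\psi$ |
| 4 | $B{:}(\Gamma,A),\ C{:}\Gamma$ | $\Gamma,\chi\Rightarrow B$ | expand $\chi$ |
| 5 | $B{:}(\Gamma,A,\chi),\ C{:}\Gamma$ | $\Gamma,\chi\Rightarrow A$ | restart $B$ |
| 6 | $C{:}\Gamma,\ A{:}(\Gamma,\chi)$ | $\Gamma,A,\chi\Rightarrow B$ | expand $\chi$; both premises are axioms |

The original strategy also proves $\beta_1$, without restarting any atom twice, if it takes $\varphi$, $\psi$ and $\chi$ first at lines 1, 3 and 6. It inserts further expansions, but these do no harm. After line 2, its open branches keep the goal $B$ until the restart. After line 4, they keep that goal until $\chi$ is expanded. From then until the next restart, $B$ stays leftmost and its bag contains $A$ and $\chi$.

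The table also locates the gap in the soundness proof of Santos et al. Their Observation 1(iv) says that the bags increase from left to right, which fails at line 4. Their notion of validity uses unions of initial bags, so it makes line 4 valid, because $\Gamma,A\models C$. Line 3 is invalid.

**Example 2.** Consider the theorem $(B\to A)\to(C\to A)\to C\to A$, and suppose that $B\to A$ is always expanded first. Follow the left premise for $B\to A$ and the right premise for $C\to A$. The atom $B$ never becomes a hypothesis, and the goal $A$ occurs only with the three original hypotheses. This branch never closes, so the order in step 2 cannot be left arbitrary.

## 6 The Number of Labels

For $\alpha\notin\mathbf M^\to$, let $\lambda(\alpha)$ be the least $k$ with $\alpha\notin\mathbf{OIC}_k$. By Corollary 1, this is the least number of labels per atom with which some policy rejects $\alpha$.

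### 6.1 Formulas with $n$ Atoms

Let $b_r$ be the number of theories over $r$ atoms. Theories correspond to conjunctions of implicational formulas, so $b_r$ is the size of the free implicative semilattice on $r$ generators. The first values are known (de Bruijn, 1975; Krzystek, 1977):

$$b_0=1,\qquad b_1=2,\qquad b_2=18,\qquad b_3=623\,662\,965\,552\,330.$$

Put $\mu_r=\sum_{i=0}^{r-1}\binom{r-1}{i}b_i$.

**Lemma 6.** Let $|V|=r$ and $B\in V$.

(a) Restriction is an order isomorphism from the theories over $V$ containing $B$ onto the theories over $V\setminus\{B\}$.

(b) Exactly $\mu_r$ theories over $V$ are maximal omitting $B$.

*Proof.* Under the hypothesis $B$, every formula is either provable or equivalent to one without $B$, obtained by replacing $B$ with truth and simplifying. This gives (a).

For (b), send such a theory $T$ to the pair

$$X=T\cap V,\qquad U=\{\varphi:B\to\varphi\in T\}.$$

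Then $B\notin X$, and $U$ is a theory containing $X\cup\{B\}$. By (a), there are $\mu_r$ pairs of this kind.

By Lemma 1(a), $\varphi\notin T$ implies $\varphi\to B\in T$. It follows that

$$\varphi\to\psi\in T\iff \varphi\to\psi\in U\ \text{ and }\ (\varphi\notin T\text{ or }\psi\in T).$$

By induction on formulas, the pair determines $T$.

Conversely, given $(X,U)$, place below $\mathcal M_U$ a new root whose atoms from $V$ are $X$. Let $T$ be its theory over $V$. The root is the only world refuting $B$, so $\varphi\notin T$ implies $\varphi\to B\in T$. Thus $T$ is maximal omitting $B$, and its pair is $(X,U)$. ∎

**Theorem 4.** For $n\ge2$, the maximum of $\lambda(\alpha)$ over non-theorems with at most $n$ atoms is

$$\mu_{n-1}=\sum_{i=0}^{n-2}\binom{n-2}{i}b_i.$$

For $n=2,3,4,5$ this equals $1$, $3$, $23$ and $623\,662\,965\,552\,391$.

*Proof.* Let $|V|=n$, and let $\alpha$ be a non-theorem over $V$ with head $C$. Take a theory $T$ maximal omitting $\alpha$. By Lemma 1(b), $T$ is maximal omitting $C$, so every larger theory contains $C$.

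Consider $\mathrm{Max}(B)$ in $\mathcal M_T$, for $B\in V$. If it contains the root $T$, it is a singleton. Otherwise $B\ne C$ and all its members contain $C$. By Lemma 6 it then has at most $\mu_{n-1}$ members. Hence $\lambda(\alpha)\le\mu_{n-1}$.

The lower bound is trivial for $n=2$. For $n\ge3$, put $k=\mu_{n-1}-1$ and fix distinct $B,C\in V$. Apply Lemma 2 to the $k+1$ theories over $V\setminus\{C\}$ that are maximal omitting $B$. The formula

$$\alpha=\{\delta_i'\to C:i\le k+1\}\to C$$

is an instance of $\beta_k$, so it belongs to $\mathbf{OIC}_k$.

Take the model of all theories over $V\setminus\{C\}$, in which $C$ is true everywhere, and add a root forcing no atom. By persistence the root refutes each $\delta_i'$. It therefore forces each $\delta'_i\to C$ and refutes $\alpha$. So $\alpha\notin\mathbf M^\to$ and $\lambda(\alpha)>k$. ∎

In particular, $\mathbf{LMT}_1^\to$ agrees with $\mathbf M^\to$ on all formulas in two atoms. These include Peirce's formula and the formula of Dowek and Jiang, both used as examples by Santos et al.

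### 6.2 Formulas of a Given Size

Write $A_i^1=A_i$ and $A_i^0=A_i\to B$. We use two immediate facts.

- **(F1)** A world that forces $(\gamma\to C')\to C$ and refutes $C$ has an extension that forces $\gamma$ and refutes $C'$.
- **(F2)** A world that refutes $B$ cannot force both $A_i^0$ and $A_i^1$.

**Theorem 5.** Every non-theorem satisfies $\lambda(\alpha)\le2^{|\alpha|}$. For each $m\ge1$ there is a non-theorem $\theta_m$ of size $14m+1$ with $\lambda(\theta_m)=2^m$.

*Proof.* The first claim follows from filtration. For the second, take atoms $C_0,\dots,C_m$ with $C_m=B$, and put

$$\theta_m=\{(A_i^b\to C_i)\to C_{i-1}:1\le i\le m,\ b\in\{0,1\}\}\to C_0.$$

In any counter-model, (F1) gives for each $c\in\{0,1\}^m$ a member of $\mathrm{Max}(B)$ forcing every $A_i^{c_i}$. By (F2), these $2^m$ worlds are distinct.

Conversely, order the binary strings of length at most $m$ by extension. Let a string force $A_i$ iff it has an $i$-th bit equal to $1$. Let it refute $C_i$ iff its length is at most $i$.

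A string refuting $C_{i-1}$ has an extension of length $i$ ending in $b$. That extension forces $A_i^b$ and refutes $C_i$. So the root forces $\arg\theta_m$ and refutes $C_0$. The model is a union of $2^m$ chains, hence a $2^m$-model. ∎

Thus no polynomial supply of labels makes the search sound for $\mathbf M^\to$. This rules out, for instance, labelling a goal by the implication and the goal atom from which it arose.

### 6.3 Deciding Whether $k$ Labels Suffice

**Theorem 6.** Each $\mathbf{OIC}_k$ is coNP-complete. If $k$ is part of the input and is written in binary, deciding whether $\alpha\notin\mathbf{OIC}_k$ is NEXP-complete.

*Proof.* For both upper bounds, guess a $k$-model with at most $kn$ worlds and use Theorem 2.

For NEXP-hardness we use the NEXP-completeness of satisfiability for 3-CNFs whose clauses are described by a circuit (Papadimitriou and Yannakakis, 1986; Papadimitriou, 1994, §20.1). Pad such a CNF to $K=2^{m-1}$ variables, and code its literals by $m$-bit strings. It is satisfiable iff some set $W$ of at most $K$ literals meets every clause and every complementary pair.

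Index these clauses and pairs by $x\in\{0,1\}^d$, allowing repetitions. Using variables for gates, construct in polynomial time a CNF $F(x,y)$ such that a literal $c$ is in the $x$-th set iff $F(x,y)$ holds for some $y$ beginning with $c$. The question becomes:

> (∗) Is there $W\subseteq\{0,1\}^m$ with $|W|\le K$ such that, for every $x$, some $y$ satisfies $F(x,y)$ and begins with a member of $W$?

Let $z=xy$ have $t$ bits, and put $e=d+1$ and $k=K2^e+2^d$. Take atoms $Z_i^0,Z_i^1$ for $1\le i\le t$, and $C_0,\dots,C_{t+m+e}$ with $C_{t+m+e}=B$. Let $\alpha$ have head $C_0$ and the following arguments, where $b\in\{0,1\}$:

1. $(Z_i^b\to C_i)\to C_{i-1}$, for $1\le i\le d$;
2. $(Z_i^0\to C_i)\to(Z_i^1\to C_i)\to C_{i-1}$, for $d<i\le t$;
3. $\{Z_{i_1}^{a_1},\dots,Z_{i_s}^{a_s}\}\to C_t$, for each clause of $F$, where $z_{i_1}=a_1,\dots,z_{i_s}=a_s$ are the values falsifying its literals;
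4. $Z_{d+i}^b\to(A_i^b\to C_{t+i})\to C_{t+i-1}$, for $1\le i\le m$;
5. $(A_i^b\to C_{t+i})\to C_{t+i-1}$, for $m<i\le m+e$.

*Suppose a $k$-model refutes $\alpha$.* For each $x$, items 1 and 2 lead to a world that forces $\arg\alpha$, refutes $C_t$, and forces every $Z_i^{z_i}$ for some $z=xy$. By item 3, $F(x,y)$ holds. Let $c(x)$ be the first $m$ bits of $y$, and let $W$ be the set of all $c(x)$.

By items 4 and 5 and (F1), each string $u\in W\times\{0,1\}^e$ has a member of $\mathrm{Max}(B)$ forcing every $A_i^{u_i}$. By (F2),

$$|W|2^e\le k<(K+1)2^e.$$

So (∗) holds.

*Suppose (∗) holds.* Choose witnesses $y(x)$, with initial parts $c(x)\in W$. We build a model with two kinds of worlds.

- The *lower* worlds are the proper prefixes of the strings $x\,y(x)\,c(x)$. Their level is their length.
- The *upper* worlds are separate copies of the strings $cv$ with $c\in W$ and $|v|\le e$. Their level is $t+|cv|$.

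Order each part by extension, and put every proper prefix of $x\,y(x)\,c(x)$ below every upper world $c(x)v$. The valuation is as follows.

- $C_i$ is refuted exactly at levels at most $i$.
- $Z_i^b$ is forced at all upper worlds, and at lower worlds whose $i$-th bit is $b$.
- $A_i$ is forced at lower worlds whose $(t+i)$-th bit is $1$, and at upper worlds whose $i$-th bit is $1$.

This valuation is persistent. To verify a formula with head $C_j$, it suffices to show that every world of level at most $j$ refutes one of its arguments.

For items 1 and 5, the world has an extension of level $j+1$ ending in the prescribed bit. For item 2, it has such an extension ending in some bit. For item 3, it is a prefix of an assignment satisfying $F$. For item 4, if it forces $Z_{d+i}^b$, then it determines $x$, and $c(x)_i=b$. Its extension of level $t+i$ then forces $A_i^b$ and refutes $C_{t+i}$.

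Hence the root refutes $\alpha$. The lower part is a union of $2^d$ chains and the upper part of at most $K2^e$ chains, so this is a $k$-model.

Finally, fix $k$ and let $F(z_1,\dots,z_t)$ be an ordinary CNF. Use only items 2 and 3, with $d=0$. As above, any counter-model yields a satisfying assignment. Conversely, the prefixes of a satisfying assignment form a linear counter-model, which is a $1$-model. This gives coNP-hardness. ∎

## 7 Conclusion

Storing hypotheses under atomic labels has an exact meaning: each label stands for one maximal world refuting its atom. With leftmost restarts, one label per atom gives Bull's logic, and $k$ labels give $\mathbf{OIC}_k$. A failed branch of $\mathcal S_k$ always refutes the input in $\mathbf M^\to$. A successful search certifies only membership in $\mathbf{OIC}_k$, unless $k$ is large enough for the input, for which the bounds of Section 6 suffice.

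Three questions remain open.

- **The exact exponent.** Theorem 5 places the worst case for size $s$ between about $2^{s/14}$ and $2^s$.
- **The number of restarts.** We have not tried to optimize the bound in Lemma 3.
- **Other strategies.** We have not characterized the formulas accepted when the order of expansion is fixed in advance, or when each atom may be restarted only once.
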